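\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Es}{\E_{\mathrm{same}}}
\newcommand{\Ed}{\E_{\mathrm{diff}}}

\title{A sharp threshold for Source-guided Pseudo-Labeling in a high-dimensional model of Unsupervised Domain Adaptive Re-Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-Labeling for Unsupervised Domain Adaptive (UDA) Re-Identification (re-ID) alternates between labeling the target images and retraining on these labels. We determine when such a cycle corrects its own errors, in a two-camera model with $N\to\infty$ identities and $D$ independent binary features. The unknown cross-camera correlations of the features are symmetric random variables of size $\sigma$, with $D\sigma^2$ polynomially large and $D\sigma^4$ polynomially small. A source model supplies calibrated, well-spread pseudo-labels of polynomially small precision, whose errors are independent of these features. The outcome depends on $\lambda=D\sigma^4n$, where $n$ is essentially $N\times\text{precision}\times\text{recall}$. (i) A cross-fitted, polynomial-time cycle, which needs no estimate of $\sigma$, recovers every target label when $\lambda>1/e$ and stalls when $\lambda<1/e$. (ii) For $\lambda\le1/e$, no verifier that is a polynomial of degree at most a small power of $N$ in the training probes has a larger verification gain than the best cycle, and this gain is at most $e$. (iii) For every fixed $\lambda>0$, exhaustive search recovers almost all labels with no source at all. In this model, the source is therefore useful for computational reasons.
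\end{abstract}

\section{Introduction}

A re-ID model trained on one camera network loses much of its accuracy on another. The usual remedy, when the new images have no labels, is Pseudo-Labeling. The source model guesses which target images show the same person, a model is trained on these guesses, the guesses are revised, and the process is repeated. The final model is often far more accurate than the labels it started from.

Dubourvieux et al.\ \cite{source} asked for a theory of this process. In particular, they asked under which conditions the source remains useful once pseudo-labels exist. They bounded the error of one training step on independent image pairs, with class-conditional noise rates $\rho_{+1}$ for matches and $\rho_{-1}$ for non-matches. Their bound does not follow the cycle. It also does not reach the scale of identification: it exceeds $1/N$ when there are $N^2$ pairs, and $1/N$ is the error of always answering ``different''. Three questions remain. How good must the first pseudo-labels be for the cycle to end at the true identities? Could another method start from worse ones? What does the source provide that the target images lack?

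We answer them in a high-dimensional version of the Fellegi--Sunter matching model \cite{fs}, specified in Sec.~\ref{sec:model}. It has many weak, independent binary features, and a calibrated source whose pseudo-labels are almost all wrong. It keeps the assumption of \cite{source} that label errors do not depend on the features being learned. It drops the assumption that pairs are independent. The deciding quantity is
\begin{equation}\label{eq:informal}
\lambda\;\approx\;\kappa\cdot N\cdot\text{precision}\cdot\text{recall}\;\approx\;\kappa\,\frac{(1-\rho_{+1})^2}{\rho_{-1}},
\end{equation}
where $1/\kappa$ is the number of labeled matches at which supervised learning starts to work. Within this model, our contributions are the following.
\begin{enumerate}
\item \emph{An exact law for the cycle} (Theorem~\ref{thm:cycle}). With cross-fitting and the best relabeling rule, one round maps the squared separation $q$ between matches and non-matches to $\lambda e^q$. For $\lambda>1/e$, one fixed schedule recovers all training labels and re-identifies new people with vanishing error. For $\lambda<1/e$, the cycle stalls at the smallest root $q_*$ of $q=\lambda e^q$.
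\item \emph{A converse with the same constant} (Theorem~\ref{thm:low}). For $\lambda\le1/e$, no polynomial of degree up to a small power of $N$ beats the gain $e^{q_*}$ reached by the cycle. This holds for every source satisfying our assumptions, and not only for a worst one.
\item \emph{The role of the source}. A round that discards the source while $q$ is bounded loses all progress (Theorem~\ref{thm:cycle}). Yet exhaustive search succeeds without any source (Theorem~\ref{thm:search}).
\end{enumerate}
Theorem~\ref{thm:low} is unconditional for polynomials. For general efficient algorithms it is evidence of hardness, not a proof.

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:cycle} analyzes the cycle and Sec.~\ref{sec:converse} proves the converse. Sec.~\ref{sec:practice} interprets the threshold and draws good practices from it.

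\section{Related Work}\label{sec:related}

\subsection{Theory of Pseudo-Labeling.}
The bound of \cite{source} combines those of Ben-David et al.\ \cite{bendavid} and Natarajan et al.\ \cite{natarajan}. For classification with a fixed set of classes, self-training is known to improve a pseudo-labeler under an expansion condition \cite{wei}, and in mixture models when the initial error is small \cite{frei}. The closest analysis of a cycle is by Javanmard et al.\ \cite{javanmard}. They use approximate message passing to follow retraining on independent examples with noisy binary labels, and they optimize the relabeling rule by a Cauchy--Schwarz step that we also use. In re-ID, the number of classes grows with the sample, pairs share images, and only one pair in $N$ is positive.

\subsection{Learning with an unknown correspondence.}
Chen et al.\ \cite{chen} learn from a graph of candidate matches that is independent of the data. They obtain distribution-free rates in terms of an effective sample size, which equals our $n$ for disjoint clusters. Their pseudo-labels are computed once, as in our first round. That round yields only $q=\lambda$, whereas iterating yields exact identification from the same data. Without side information, Wang and Hu \cite{wanghu} find information thresholds for matching Gaussian databases of unknown geometry by searching over matchings. Theorem~\ref{thm:search} is a simple result of that kind. Niu et al.\ \cite{niu} give an efficient tree-counting algorithm for an unknown rotation and a large enough constant correlation. Here correlations vanish, and we ask how much side information makes the problem tractable.

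\subsection{Sharp computational thresholds.}
The recursion $q\mapsto\lambda e^q$ and the constant $1/e$ first arose in message passing for hidden cliques and submatrices \cite{dm,hwx}. Schramm and Wein \cite{schramm} introduced a cumulant recursion for low-degree estimation bounds. Sohn and Wein \cite{sohn} made such bounds sharp, including for the planted submatrix, with dual certificates that depend on the hidden variables. We follow their strategy. In the submatrix problem the entries have independent noise. Our $N^2$ comparisons are built from only $2N$ images and are weighted by a general matrix, which calls for a different certificate and a new count. To our knowledge, no sharp threshold was known for Pseudo-Labeling in re-ID.

\section{Notations and concepts for a threshold in Pseudo-Labeling UDA re-ID}\label{sec:model}

Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. The variable $G$ is standard Gaussian, and $\circ$ is the entrywise product.

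\subsection{The target domain.}
One camera provides a \emph{gallery} $y_1,\dots,y_N$ of independent uniform vectors in $\{\pm1\}^D$, one per identity. A second camera provides \emph{probes} $x_1,\dots,x_N$. Probe $i$ shows an unknown identity $\pi(i)\in[N]$, and
\[
x_{ia}=\xi_{ia}\,y_{\pi(i)a},\qquad a\in[D].
\]
Given an unknown vector $r$, the signs $\xi_{ia}$ are independent with mean $r_a$. The $r_a$ are i.i.d.\ and symmetric, with variance $\sigma^2$ and $|r_a|\le C_0\sigma$ for a constant $C_0\ge1$. The objects $(r,\xi)$, $y$ and $\pi$ are independent. A pair $(i,j)$ is \emph{true} if $\pi(i)=j$ and \emph{false} otherwise. Its comparison vector is $z_{ij}=x_i\circ y_j$, whose mean given $r$ and $\pi$ is $r$ or $0$ accordingly. We put
\[
k=D\sigma^2,\qquad \kappa=D\sigma^4 .
\]

\subsection{The source and its pseudo-labels.}
The source model is represented by a known row-stochastic $N\times N$ matrix $w$ of soft pseudo-labels. It is \emph{calibrated}: the $\pi(i)$ are independent and $\Pr(\pi(i)=j)=w_{ij}$. One can think of $w$ as the posterior given the cues that transfer from the source, and of the $D$ features as the cues specific to the target. Define
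\[
n=\sum_{i,j}w_{ij}^2\ \ge1,\qquad \lambda=\kappa n .
\]

\noindent\textbf{Standing assumption.} For a constant $\eta>0$ and $\delta=N^{-\eta}$,
\begin{equation}\label{eq:A}
\kappa\le\delta,\qquad k\ge1/\delta,\qquad \max_{i,j}w_{ij}\le\delta,\qquad \max_j\sum_iw_{ij}\le\log N .
\end{equation}
Thus the features are hard to learn but decisive once learned, each pseudo-label is very uncertain, and no gallery image is a hub. Note that $\sigma^2=\kappa/k\le\delta^2$ and $D=k^2/\kappa\ge\delta^{-3}$.

\medskip
\noindent\textbf{Example.} The source lists $g$ candidates per probe, with $N^\eta\le g\le N/2$, and lists each gallery image at most $2g$ times. The list contains the truth with probability $R$, the recall, so the precision is $R/g$. Take $w_{ij}=R/g$ on the list and $(1-R)/(N-g)$ elsewhere. Then $n=NR^2/g+O(1)$, $\rho_{+1}=1-R$ and $\rho_{-1}\sim g/N$, which gives Eq.~\eqref{eq:informal}. For $D=N$, $\sigma^2=N^{-3/4}$ and $R=1$, the threshold $\lambda=1/e$ lies at $g=e\sqrt N$ candidates per probe.

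\subsection{Measuring the re-ID performance.}
A \emph{model} is a vector $M$. It scores a pair by $\ip{\bar M}{z}$, where $\bar M=M/\|M\|$. Its \emph{separation} is $s(M)=\ip{\bar M}{r}$. On new people, the score has mean $s(M)$ for a true pair and $0$ for a false pair. By Hoeffding's inequality, each of its two tails at distance $u$ is at most $e^{-u^2/2}$.

More generally, a \emph{verifier} is a real function $f$ of the training data and of a new pair $(x_0,y_0)$. Under $\Es$ this is a true pair generated with the same $r$. Under $\Ed$ its two vectors are independent and uniform. Both expectations also average over $r$ and the training data. The \emph{gain} of $f$ is
\[
\mathcal G(f)=\frac{(\Es f)^2}{\Ed f^2}.
\]
A constant has gain $1$. For a yes/no rule, the gain is the squared true-accept rate divided by the false-accept rate, the same ratio as in Eq.~\eqref{eq:informal}.

For $0<\lambda_0\le1/e$, let $q_*(\lambda_0)\in(0,1]$ be the smallest root of $q=\lambda_0e^q$. Lagrange inversion gives the classical series
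\begin{equation}\label{eq:tree}
e^{q_*(\lambda_0)}=\sum_{p\ge0}\frac{(p+1)^{p-1}}{p!}\,\lambda_0^p .
\end{equation}

\subsection{Standard tools.}
Besides the Chernoff and Hoeffding bounds, we use the following facts, in which $C$ is an absolute constant.
\begin{itemize}
\item \emph{Efron--Stein} \cite{blm}. If changing the $l$-th of several independent arguments changes a function by at most $c_l$, its variance is at most $\sum_lc_l^2$.
\item \emph{Berry--Esseen}. A sum of independent terms, each within $\epsilon$ of its mean and with total variance at least $1/2$, is within Kolmogorov distance $C\epsilon$ of the Gaussian with the same mean and variance.
\item \emph{Hypercontractivity} \cite[Ch.~10]{odonnell}. A polynomial $P$ of degree at most $3$ in independent signs, each with mean in $[-1/2,1/2]$, satisfies $\E P^4\le C(\E P^2)^2$.
\item \emph{Talagrand's inequality} \cite{blm}. A nonnegative convex $\Lambda$-Lipschitz function $Z$ of independent signs satisfies $\Pr\big(|Z-(\E Z^2)^{1/2}|>C\Lambda(1+u)\big)\le4e^{-u^2}$.
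\end{itemize}

\section{Establishing the threshold of the Pseudo-Labeling cycle.}\label{sec:cycle}

Put $T=\lceil\log N\rceil$, $h=\log\log N$ and $H=\lceil3h^2\rceil+1$. Split the features into $T$ \emph{blocks} of nearly equal size. Send each probe to one of $T$ probe \emph{folds}, and each gallery image to one of $T$ gallery folds, independently and uniformly. A \emph{cell} is the set of pairs formed by one probe fold and one gallery fold. A \emph{view} is the part of the data lying in some chosen blocks, probe folds and gallery folds. A \emph{rule} is a nondecreasing function $\varphi:\mathbb R\to[0,1]$ with $\E\varphi(G)^2\ge e^{-h^2}$.

\medskip
\noindent\textbf{Definition.} Given rules $\varphi_1\equiv1,\varphi_2,\dots$, the \emph{cycle} computes a model $M_t(S)$, supported on the features of a view $S$, as follows. For each block $B$ of $S$:
\begin{itemize}
\item \emph{Relabel.} For each cell of $S$, let $S'$ be $S$ without $B$ and without the two folds of the cell. Compute the \emph{child} $M'=M_{t-1}(S')$ and set $W^B_{ij}=w_{ij}\,\varphi_t(\ip{\bar M'}{z_{ij}})$ on the cell. For $t=1$, simply set $W^B_{ij}=w_{ij}$.
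\item \emph{Retrain.} For $a\in B$, set $M_t(S)_a=\sum_{(i,j)}W^B_{ij}z_{ij,a}$, summing over the pairs of $S$.
\end{itemize}
If a model is zero, its normalization is a fixed unit vector supported on its view. We write $M_t$ for the model of the full view, and we always take $t\le H$.

\medskip
Retraining minimizes a weighted linear loss with weight decay. The exclusions combine co-training \cite{blum} with cross-fitting \cite{dml}, nested as in a self-avoiding walk tree \cite{weitz}. We also run the cycle on the $T^2$ views that omit the two folds of one cell. In all there are $T^{O(H)}=N^{o(1)}$ recursive calls, so the cost is $N^{2+o(1)}D$ operations. Every view that occurs keeps a fraction $1-o(1)$ of the blocks and folds.

The analysis has three steps:
\begin{itemize}
\item showing that the folds are balanced (Lemma~\ref{lem:folds});
\item describing relabeling and retraining separately (Lemmas~\ref{lem:relabel} and~\ref{lem:train});
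\item combining them into a law for one round (Lemma~\ref{lem:round}), which is then iterated.
\end{itemize}

\subsection{Preliminary lemmas on one round.}
For weights $W$, let $\tau(W)$ be their sum over true pairs and $\omega(W)$ the sum of their squares over all pairs. A subscript $\mathcal C$ restricts the sum to a cell. Put $b=8\log N$.

\begin{lemma}\label{lem:folds}
W.h.p., every identity has at most $b$ probes, and uniformly over cells both $\tau_{\mathcal C}(w)$ and $\omega_{\mathcal C}(w)$ equal $(1+o(1))n/T^2$. The same holds for the uniform weights $1/N$, with $n$ replaced by $1$.
\end{lemma}

\begin{proof}
The number of probes of an identity is a sum of independent indicators with mean at most $\log N$. It exceeds $b$ with probability at most $(e/8)^b\le N^{-8}$. Next, $\omega(w)=n$, while $\tau(w)$ has mean $n$ and variance at most $\delta n$. For the uniform weights both sums equal $1$.

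Now fix $\pi$ and draw the folds. Each cell sum has mean $T^{-2}$ times the full sum. Moving one image changes it by at most the weight attached to that image. These weights are at most $b\delta$ and add up to $O(n)$, so the variance is $O(b\delta n)$. As $n\ge1$, Chebyshev's inequality and a union bound over cells conclude.
\end{proof}

For the rest of this section, we fix $\pi$ and folds with these properties. A random variable is \emph{negligible} if its mean absolute value is at most $N^{-\eta'}$ for large $N$, where $\eta'>0$ depends only on $\eta$.

\begin{lemma}\label{lem:relabel}
Let $M'$ be computed from a view $S'$ that omits both folds of the cell $\mathcal C$. Given $r$ and $S'$, each $z_{ij}$ with $(i,j)\in\mathcal C$ has independent coordinates, and its score has mean $s(M')$ if the pair is true and $O(b\sqrt\kappa)$ if it is false. For a rule $\varphi$ and $W_{ij}=w_{ij}\varphi(\ip{\bar M'}{z_{ij}})$, up to negligible terms,
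\[
\frac{\tau_{\mathcal C}(W)}{\tau_{\mathcal C}(w)}=\E_G\,\varphi\big(G+s(M')\big)+O(\|\bar M'\|_\infty),\qquad
\frac{\omega_{\mathcal C}(W)}{\omega_{\mathcal C}(w)}=\E\varphi(G)^2+O(\|\bar M'\|_\infty).
\]
\end{lemma}

\begin{proof}
Condition on $r$ and $S'$. The groups $\big(y_{ja},(\xi_{ia})_{\pi(i)=j}\big)$, indexed by $(j,a)$, remain independent, since each observed entry depends on one group only. For a probe $i$ outside $S'$, the vector $\xi_i$ is independent of all other variables. A true pair has $z_{ij}=\xi_i$, so its mean score is $s(M')$.

For a false pair, $z_{ij,a}=\xi_{ia}y_{\pi(i)a}y_{ja}$ is a product of three independent signs. The sign $y_{ja}$ is seen only through at most $b$ probes, so its conditional mean is at most $\tanh(b\operatorname{artanh}|r_a|)\le b|r_a|$ in absolute value. Hence $|\E z_{ij,a}|\le bC_0^2\sigma^2$. By Cauchy--Schwarz, the mean score is $O(b\sigma^2\sqrt D)=O(b\sqrt\kappa)$.

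In both cases the score has variance $1-O(\sigma^2)$. The functions $\varphi$ and $\varphi^2$ are monotone with values in $[0,1]$, so their expectations under two laws differ by at most the Kolmogorov distance. Berry--Esseen therefore gives the stated values for the conditional means of the two ratios, up to $O(b\sqrt\kappa+\sigma^2+\delta)$. The term $\delta$ accounts for the true pairs in $\omega_{\mathcal C}$, which contribute at most $\delta\tau_{\mathcal C}(w)$.

Finally, resampling all variables of one identity changes either sum by $O(b\delta)$, and these bounds can be chosen to add up to $O(n)$. The conditional variances are thus $O(b\delta n)$, and the ratios fluctuate by $O(T^2\sqrt{b\delta})$.
\end{proof}

\begin{lemma}\label{lem:train}
Let $W\ge0$ depend only on features outside the block $B$. For $a\in B$ put $M_a=\sum W_{ij}z_{ij,a}$ and $v=\E[M_a^2\mid W]$. Then
\[
\omega(W)\le v\le(1+2b\sigma^2)\,\omega(W)+\sigma^2\tau(W)^2 ,
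\]
and the following ratios, taken to be $0$ if $v=0$, are negligible:
\[
\frac{\sum_{a\in B}M_a^2-|B|v}{|B|v},\qquad
\frac{\sum_{a\in B}M_ar_a-|B|\sigma^2\tau(W)}{\sqrt{|B|v}},\qquad
\frac{\max_{a\in B}|M_a|}{\sqrt{|B|v}} .
\]
\end{lemma}

\begin{proof}
Condition on $W$. The couples $(M_a,r_a)$, $a\in B$, are i.i.d., and $\E[M_a\mid r_a]=r_a\tau(W)$. For distinct pairs $(i,j)$ and $(i',j')$, the quantity $\E[z_{ij,a}z_{i'j',a}\mid r_a]$ equals $r_a^2$ if both pairs are true, or if both are false and $\{\pi(i),j\}=\{\pi(i'),j'\}$. Otherwise it is $0$. A false pair has at most $2b$ such partners. This gives the bounds on $v$, and also $\E[M_a^2\mid r_a]\le C_0^2v$.

Given $r_a$, the variable $M_a$ has degree at most $3$ in the independent signs $\xi_{ia},y_{ja}$. Hypercontractivity yields $\E M_a^4=O(v^2)$. Moreover $\E(M_ar_a)^2\le C_0^2\sigma^2v$. The three ratios therefore have mean absolute values $O(|B|^{-1/2})$, $O(\sigma)$ and $O(|B|^{-1/4})$, the last because $\max_aM_a^4\le\sum_aM_a^4$.
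\end{proof}

\begin{lemma}\label{lem:round}
There is a constant $\eta''>0$ such that w.h.p., uniformly over all models $M$ computed by the cycle, $\|\bar M\|_\infty=O(N^{-\eta''})$ and
\begin{equation}\label{eq:round}
s(M)=(1+o(1))\sqrt\lambda\;\frac{\operatorname{avg}_{M'}\E_G\,\varphi\big(G+s(M')\big)+O(N^{-\eta''})}{\sqrt{\E\varphi(G)^2+O(\lambda/k)}}+o(1).
\end{equation}
Here $\varphi$ is the rule used for $M$, the average is over the children of $M$ and equals $1$ in the first round, and the term $O(\lambda/k)$ is nonnegative. If a round uses the weights $1/N$ in place of $w$, the formula holds for that round with $\kappa$ in place of $\lambda$.
\end{lemma}

\begin{proof}
By construction, Lemma~\ref{lem:relabel} applies to every child and Lemma~\ref{lem:train} to every $W^B$. This involves $N^{o(1)}$ negligible variables. By Markov's inequality, w.h.p.\ they are all at most $N^{-\eta''}$ in absolute value, with $\eta''=\eta'/2$.

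On this event we induct on the round. Sum Lemma~\ref{lem:relabel} over the cells, using the induction hypothesis on $\|\bar M'\|_\infty$ and the bound $\E\varphi(G)^2\ge N^{-o(1)}$. This gives $\omega(W^B)=(1+o(1))\,n\,\E\varphi(G)^2$. It also shows that $\tau(W^B)$, averaged over blocks, is $(1+o(1))n$ times the numerator in Eq.~\eqref{eq:round}. In the first round both facts are Lemma~\ref{lem:folds}. Since $\sigma^2\tau(W^B)^2=O(\sigma^2n^2)=O(n\lambda/k)$, Lemma~\ref{lem:train} gives
\[
\|M\|^2=(1+o(1))\,Dn\big(\E\varphi(G)^2+O(\lambda/k)\big),\qquad
\ip Mr=\sigma^2\sum_B|B|\,\tau(W^B)+o(\|M\|),
\]
as well as the bound on $\|\bar M\|_\infty$. Dividing, and using $\sigma^2\sqrt{Dn}=\sqrt\lambda$, proves Eq.~\eqref{eq:round}. The weights $1/N$ satisfy Eq.~\eqref{eq:A} and Lemma~\ref{lem:folds} with $n=1$, and nothing else about $w$ was used.
\end{proof}

\subsection{A sharp threshold for the cycle.}
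Define $\Psi_\varphi(s)=(\E\varphi(G+s))^2/\E\varphi(G)^2$. Since $\E\varphi(G+s)=\E[\varphi(G)e^{sG-s^2/2}]$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Psi_\varphi(s)\le e^{s^2}.
\end{equation}
Capped exponentials $\varphi(u)=e^{\beta\min(u-\theta,0)}$, with $\beta\ge0$, nearly attain this bound. Indeed, $\E\varphi(G+\beta)\ge e^{3\beta^2/2-\beta\theta}\Pr(G\le\theta-2\beta)$ and $\E\varphi(G)^2\le e^{2\beta^2-2\beta\theta}$, so
\begin{equation}\label{eq:cap}
\Psi_\varphi(\beta)\ge e^{\beta^2}\Pr(G\le\theta-2\beta)^2 .
\end{equation}
The \emph{ramp schedule} is $\varphi_{t+1}(u)=e^{\beta_t\min(u-h,0)}$ with $\beta_t=\sqrt{t/h}$, for $0\le t<H$. It depends only on $N$. For large $N$ we have $\beta_t\le2\sqrt h$, so $\E\varphi_{t+1}(G)^2\ge e^{-2\beta_th}/2\ge e^{-h^2}$ and these functions are rules.

\begin{theorem}\label{thm:cycle}
Consider the model of Sec.~\ref{sec:model}, under Eq.~\eqref{eq:A}.
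\begin{enumerate}
\item[(a)] Let $\lambda\ge\lambda_0$ for a constant $\lambda_0>1/e$, and use the ramp schedule. W.h.p., $s(M_H)\ge(\log N)^{3/2}/\sqrt e$. Accepting scores above $\log N$ then has both error rates at most $e^{-(\log N)^2/3}$ on new people. Applied to each cell with the model that omits its two folds, this test recovers $\pi$ exactly w.h.p.
\item[(b)] Let $\lambda\le\lambda_0$ for a constant $\lambda_0<1/e$. For any rules and any $t\le H$, w.h.p.\ $s(M_t)^2\le q_*(\lambda_0)+o(1)$.
\item[(c)] Let $\lambda\to\lambda_0\in(0,\infty)$, and fix $t$ and the rules independently of $N$. Then $s(M_t)\to\sqrt{q_t}$ in probability, where
\[
q_1=\lambda_0,\qquad q_{t+1}=\lambda_0\Psi_{\varphi_{t+1}}(\sqrt{q_t}).
\]
If round $t+1$ discards the source, replacing $w$ by $1/N$, then instead $q_{t+1}=0$. If $\lambda_0\le1/e$, then for every $\epsilon>0$ some such cycle yields a verifier whose gain has a limit of at least $e^{q_*(\lambda_0)}-\epsilon$.
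\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:round}.

(a) We show by induction that every model of round $t<H$ has separation at least $\beta_t$. Let $M$ belong to round $t+1$, and assume the claim for its children. Nothing is assumed when $t=0$. By monotonicity, the average in Eq.~\eqref{eq:round} is at least $\E\varphi_{t+1}(G+\beta_t)\ge e^{-h^2}$, which dominates $N^{-\eta''}$. For any constant $C$, the map $\lambda\mapsto\lambda/(\E\varphi_{t+1}(G)^2+C\lambda/k)$ is increasing, so we may replace $\lambda$ by $\lambda_0$ in a lower bound. Eq.~\eqref{eq:cap} then gives $s(M)>0$ and
\[
s(M)^2\ge(1-o(1))\lambda_0e^{\beta_t^2}\ge e^{\beta_t^2-1+1/h}\ge\beta_t^2+1/h .
\]
The second inequality holds for large $N$ because $e\lambda_0>1$, and the third is $e^u\ge1+u$. This completes the induction. For $t=H-1$ we have $\beta_t^2\ge3h$, so the same display gives $s(M)^2\ge(\log N)^3/e$.

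The error rates on new people follow from Hoeffding's inequality. For a training pair, the first part of Lemma~\ref{lem:relabel} allows the same argument conditionally, with a mean of $o(1)$ for false pairs. A union bound over the $N^2$ pairs gives exact recovery.

(b) Fix $q\in(q_*(\lambda_0),1]$, so that $\lambda_0e^q<q$. If all children of $M$ have squared separation at most $q$, Eqs.~\eqref{eq:round} and~\eqref{eq:cs} give $s(M)^2\le\lambda_0e^q+o(1)\le q$. Induct on the round, then let $q$ decrease to $q_*(\lambda_0)$.

(c) The recursion follows from Eq.~\eqref{eq:round} by induction and the continuity of $s\mapsto\E\varphi(G+s)$. Without the source, $\lambda$ is replaced by $\kappa\to0$. For $\lambda_0\le1/e$, the iterates of $q\mapsto\lambda_0e^q$ from $0$ increase to $q_*(\lambda_0)$. By Eq.~\eqref{eq:cap}, capped exponentials with a large fixed cap follow any finite number of these iterates as closely as we wish. Finally, for a fixed rule $\varphi$, the verifier $\varphi(\ip{\bar M_t}{x_0\circ y_0})$ has gain tending to $\Psi_\varphi(\sqrt{q_t})$, by Berry--Esseen and bounded convergence. Eq.~\eqref{eq:cap} applies once more.
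\end{proof}

\section{Establishing the converse.}\label{sec:converse}

A verifier has \emph{degree $m$} if it is a polynomial of degree at most $m$ in the entries of $x_1,\dots,x_N$. Its coefficients may depend in any way on $w$, on the gallery and on the new pair. We bound its gain in three steps:
\begin{itemize}
\item bounding the gain by a sum over diagrams (Lemmas~\ref{lem:dual} and~\ref{lem:gamma});
\item showing that each departure of a diagram from a tree costs a factor $m^{O(1)}\delta$ (Lemmas~\ref{lem:weight} and~\ref{lem:count});
\item summing over trees with Eq.~\eqref{eq:tree}.
\end{itemize}
Throughout, $\lambda\le\lambda_0\le1/e$ with $\lambda_0$ constant, and $m=\lfloor N^{\eta/C_1}\rfloor$ for a large absolute constant $C_1$. In particular $m^2\delta\to0$, and for large $N$ the quantities $C_0$, $1/\lambda_0$ and $\log N$ are at most $m$.

\subsection{Preliminary lemmas on polynomial verifiers.}
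A \emph{configuration} $c$ is a set of at most $m$ triples (probe $i$, feature $a$, gallery index $j$) whose couples $(i,a)$ are distinct. Let $\alpha(c)$ be the set of these couples. An \emph{atom} of $c$ is a nonempty set consisting of all its triples with a given $(i,j)$. Put
\[
y^c=\prod_cy_{ja},\qquad r^c=\prod_cr_a,\qquad \one_c=\prod_c\one[\pi(i)=j],\qquad w^c=\prod_{\text{atoms}}w_{ij}.
\]
With $J_i$ the set of gallery indices that $c$ attaches to probe $i$, let
\[
\Theta_c=\prod_i\frac{\one[\pi(i)\notin J_i]}{1-\sum_{j\in J_i}w_{ij}} .
\]
Then $\E\Theta_c=1$ and $0\le\Theta_c\le(1-m\delta)^{-1}$. For $A\subseteq[D]$, write $r^A=\prod_{a\in A}r_a$ and define numbers $\gamma^A_c$ recursively by
\begin{equation}\label{eq:gamma}
\sum_{c'\subseteq c}\gamma^A_{c'}\;\E\big[\Theta_{c'}\,r^{c\setminus c'}\one_{c\setminus c'}\big]=\E\big[r^Ar^c\one_c\big].
\end{equation}
Without $\Theta$, this would be the cumulant recursion of \cite{schramm}. The factor $\Theta$ prevents the recursion from splitting an atom, which keeps the number of its terms under control.

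\begin{lemma}\label{lem:dual}
Every verifier of degree $m$ satisfies $\mathcal G(f)\le(1+o(1))\sum|\gamma^A_c\gamma^A_{c'}|$, where the sum is over all $(A,c,c')$ such that $\alpha(c)=\alpha(c')$ and $y^cy^{c'}$ is identically $1$.
\end{lemma}

\begin{proof}
Given $(r,\pi,y)$, the $x_{ia}$ are independent signs with means $\mu_{ia}=r_ay_{\pi(i)a}$. For a set $\alpha$ of couples, let $\chi_\alpha=\prod_\alpha(x_{ia}-\mu_{ia})/(1-r_a^2)$. Conditionally, these variables are orthogonal, they have second moment $1+o(1)$ for $|\alpha|\le m$, and $\E[\chi_\alpha x^{\alpha'}]=\one[\alpha\subseteq\alpha']\,\mu^{\alpha'\setminus\alpha}$. Define
\[
U_A=\sum_c\gamma^A_c\,\Theta_c\,y^c\,\chi_{\alpha(c)} .
\]
We have $\mu^\alpha=\sum_{\alpha(c)=\alpha}y^cr^c\one_c$. For $|\alpha|\le m$, Eq.~\eqref{eq:gamma} therefore gives
\[
\E[U_Ax^\alpha\mid y]=\sum_{\alpha(c)=\alpha}y^c\sum_{c'\subseteq c}\gamma^A_{c'}\,\E\big[\Theta_{c'}r^{c\setminus c'}\one_{c\setminus c'}\big]=\E[r^Ax^\alpha\mid y].
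\]
Let $f_A$ be the coefficient of $x_0^Ay_0^A$ in the multilinear expansion of $f$ in the new pair. A true pair has density $\prod_a(1+r_ax_{0a}y_{0a})$ with respect to a false one. Hence
\[
(\Es f)^2=\Big(\sum_A\E[f_Ar^A]\Big)^2=\Big(\sum_A\E[f_AU_A]\Big)^2\le\Ed f^2\cdot\sum_A\E U_A^2 ,
\]
by Cauchy--Schwarz and Parseval's identity. Orthogonality gives
\[
\E U_A^2\le(1+o(1))\sum_{\alpha(c)=\alpha(c')}\gamma^A_c\gamma^A_{c'}\,\E[\Theta_c\Theta_{c'}]\,\E[y^cy^{c'}].
\]
Here $0\le\E[\Theta_c\Theta_{c'}]\le1+o(1)$, and $\E[y^cy^{c'}]=0$ unless the product is identically $1$.
\end{proof}

The \emph{incidences} of $(A,c)$ are the couples in $\alpha(c)$ and the couples $(0,a)$ for $a\in A$. We call $0$ the \emph{root}. Let $L$ be the number of incidences and $F$ the number of features in them. Put $d_1=L-2F$, and let $\ell(c)$ be the number of atoms of $c$ minus its number of probes.

\begin{lemma}\label{lem:gamma}
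If $\gamma^A_c\ne0$, then every feature lies in an even number of incidences, and the incidences form a connected graph on the root and on their probes and features. In that case,
\[
|\gamma^A_c|\le(1+o(1))\,\sigma^Lw^c\,(m+1)^{2d_1+\ell(c)} .
\]
\end{lemma}

\begin{proof}
Odd moments of $r_a$ vanish, so parity follows from Eq.~\eqref{eq:gamma} by induction on $|c|$. For connectivity, suppose that $c=c_1\sqcup c_2$, where $c_2\ne\emptyset$ shares no probe and no feature with $c_1$ or $A$. By induction, the proper subsets of $c$ that meet $c_2$ contribute nothing to Eq.~\eqref{eq:gamma}. By independence and Eq.~\eqref{eq:gamma} for $c_1$, the subsets of $c_1$ contribute $\E[r^Ar^{c_1}\one_{c_1}]\,\E[r^{c_2}\one_{c_2}]$. This is the whole right-hand side, so $\gamma^A_c=0$.

For the bound, unroll the recursion over chains $c=c_0\supsetneq\dots\supsetneq c_l$, $l\ge0$:
\[
\gamma^A_c=\sum(-1)^l\,\E[r^Ar^{c_l}\one_{c_l}]\prod_{t=1}^l\E\big[\Theta_{c_t}r^{c_{t-1}\setminus c_t}\one_{c_{t-1}\setminus c_t}\big].
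\]
A factor vanishes if $c_t$ and $c_{t-1}\setminus c_t$ share some $(i,j)$. So in a nonzero term, each difference is a union of atoms of $c$. It is also \emph{even}, meaning that it contains each feature an even number of times. For even $u\ge2$ we have $\E r_a^u\le C_0^{u-2}\sigma^u$. Each term is thus at most $(1-m\delta)^{-m}C_0^{d_1}\sigma^Lw^c$ in absolute value.

It remains to count chains. The indicator vectors of even unions of atoms form a space over $\mathbb F_2$, of some dimension $\nu\le m$. Such a vector gives a value to each incidence, with $0$ for those of the root. For each feature with $u$ incidences, impose $u-2$ linear conditions making the first $u-1$ values equal. Parity then makes all $u$ equal. Impose $\ell(c)$ more conditions making the atoms of each probe equal. By connectivity only the zero vector remains, so $\nu\le d_1+\ell(c)$.

Choose $\nu$ atoms whose coordinates determine a vector of this space. Each difference in a chain contains at least one of them and is determined by those it contains. The differences are disjoint, so there are at most $(\nu+1)^\nu$ chains.
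\end{proof}

For $A=\emptyset$, only $c=c'=\emptyset$ contributes to Lemma~\ref{lem:dual}, and it contributes $1$. Every other triple $(A,c,c')$ with a nonzero contribution is called a \emph{diagram}. It has $L=2p$ incidences, with $1\le p\le m$. Each non-root incidence carries two gallery indices, one from $c$ and one from $c'$. It is \emph{good} if they agree and \emph{bad} otherwise. A \emph{port} is a pair $(i,j)$ that carries a good incidence. Let $P$ be the number of ports and $Q$ the number of bad incidences.

Let $\Gamma$ be the bipartite multigraph on the probes and gallery indices of the diagram, with one edge per atom of $c$ and one per atom of $c'$. Say it has $V$ vertices, $E$ edges and $K$ components. All its degrees are at least $2$: for probes because $\alpha(c)=\alpha(c')$, and for gallery indices because $y^cy^{c'}\equiv1$. Put
\[
d_2=L-K-F,\qquad d_3=E-V\ge0,\qquad d=d_1+d_2+d_3 .
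\]
The incidences form a connected multigraph $\Gamma'$ on the root, the $K$ components and the $F$ features. Its cycle rank is $d_2$, so $d_2\ge0$. We call $d$ the \emph{defect}. We will use four relations:
\begin{equation}\label{eq:rel}
K=p+\tfrac12d_1-d_2,\qquad \ell(c)+\ell(c')\le2d_3,\qquad P\le K+d_3,\qquad Q\le2d_2 .
\end{equation}
The first restates the definitions. The second holds because $\sum(\deg-2)=2d_3$ over the vertices of $\Gamma$. The third holds because each port is a double edge of $\Gamma$, whose cycle rank is $K+d_3$. For the fourth, take a bad incidence $(i,a)$ with indices $j\ne j'$. The factor $y_{ja}$ must be cancelled by another incidence of $a$, whose probe is adjacent to $j$ in $\Gamma$. So each bad incidence has a parallel edge in $\Gamma'$, and at most $2d_2$ edges can have one.

Number the incidences of a diagram from $1$ to $L$. Its \emph{shape} records which incidences belong to the root and which features, probes and gallery indices are equal, but not their values. The \emph{weight} of a shape is the sum of $|\gamma^A_c\gamma^A_{c'}|$ over the numbered diagrams of that shape. Each diagram has $L!$ numberings, so the sum in Lemma~\ref{lem:dual} equals
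\begin{equation}\label{eq:shapes}
1+\sum_{\text{shapes}}\frac{\text{weight}}{L!}.
\end{equation}

\begin{lemma}\label{lem:weight}
A shape with $2p$ incidences and defect $d$ has weight at most $(1+o(1))\lambda_0^p(m^C\delta)^d$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
We first sum $w^cw^{c'}$, the product of $w$ over the edges of $\Gamma$, over all values of the vertices. In each component, keep a connected spanning subgraph with exactly one cycle, which may be a double edge. This discards $d_3$ edges in total, each bounded by $\delta$. Sum out the leaves one at a time, at a cost of at most $\log N$ each. A remaining cycle of length $2u$ contributes
\[
\operatorname{tr}(ww^\top)^u\le n\,\|w\|_{\mathrm{op}}^{2u-2}\le n(\log N)^{u-1},
\]
because $\|w\|_{\mathrm{op}}^2$ is at most the largest row sum times the largest column sum. The total is at most $n^K\delta^{d_3}(\log N)^{V-2K}$. Each edge of $\Gamma$ lies on a port or contains a bad incidence, so $E\le2P+2Q$. Eq.~\eqref{eq:rel} then gives $V-2K\le d_3+4d_2\le4d$.

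There are at most $D^F$ choices of features. By Lemma~\ref{lem:gamma} and Eq.~\eqref{eq:rel}, the weight is at most
\[
(1+o(1))\,\big((m+1)\log N\big)^{4d}\,\delta^{d_3}\,D^F\sigma^{2L}n^K .
\]
Since $F-K=d_2-d_1$ and $\sigma^2=\kappa/k$,
\[
D^F\sigma^{2L}n^K=\kappa^F\sigma^{2d_1}n^K=\lambda^K\kappa^{d_2}k^{-d_1}\le\lambda_0^{p-d}\,\delta^{d_1+d_2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
The number of shapes with $L=2p$ incidences and defect $d$ is at most $L!\,\frac{(p+1)^{p-1}}{p!}\,L^{Cd}$, for an absolute constant $C$.
\end{lemma}

\begin{proof}
We attach to each shape a multigraph, its \emph{skeleton}, whose edge ends are the numbered incidences. Its $p$ edges come from pairing the incidences of each feature in any way. It has one vertex holding the incidences of the root, one vertex per port holding its good incidences, and one vertex per bad incidence.

To rebuild the shape, first specify the root and the at most $2d$ bad incidences. Give each edge its own feature, each port its own probe and gallery index, and each bad incidence its own probe and two gallery indices. Then merge the labels that should be equal. This takes $d_1/2$ merges of features and $2P+3Q-V\le6d$ other merges, by Eq.~\eqref{eq:rel} and $V\ge2K$. Each merge has $L^{O(1)}$ choices.

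The merged structure is connected, so the skeleton has at most $1+7d$ components. Also $P+Q\ge K\ge p-d$. Its cycle rank is therefore at most $p-(1+P+Q)+(1+7d)\le8d$.

A \emph{move} takes one incidence out of its vertex and puts it into another vertex or a new one, deleting any vertex left empty. A move has $L^{O(1)}$ choices and is undone by a move. At most $8d$ moves open all cycles. At most $7d$ more join the resulting trees, each by moving the incidence of a leaf into another component. So every skeleton is within $15d$ moves of a tree with $p$ edges.

By Cayley's formula, there are $L!\,(p+1)^{p-1}/(p+1)!$ trees with $p$ edges and numbered edge ends. Each has $p+1$ possible roots. If $d=0$, the shape is determined by such a rooted tree, which gives the stated count. If $d\ge1$, the moves, root, bad incidences and merges add a factor of at most $L^{Cd}$.
\end{proof}

\subsection{Polynomial verifiers do not beat the cycle.}

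\begin{theorem}\label{thm:low}
There is an absolute constant $C_1$ with the following property. Consider the model of Sec.~\ref{sec:model}, under Eq.~\eqref{eq:A}, with $\lambda\le\lambda_0$ for a constant $\lambda_0\in(0,1/e]$. Uniformly over verifiers $f$ of degree at most $N^{\eta/C_1}$,
\[
\mathcal G(f)\le e^{q_*(\lambda_0)}+o(1)\le e+o(1).
\]
\end{theorem}

\begin{proof}
Insert Lemmas~\ref{lem:weight} and~\ref{lem:count} into Eq.~\eqref{eq:shapes}, and use $L\le2m$. For an absolute constant $C\ge2$, Lemma~\ref{lem:dual} gives
\[
\mathcal G(f)\le(1+o(1))\sum_{p\ge0}\frac{(p+1)^{p-1}}{p!}\lambda_0^p\;\sum_{d\ge0}(m^C\delta)^d .
\]
With $C_1=2C$, the last sum is $1+o(1)$. The first is $e^{q_*(\lambda_0)}$ by Eq.~\eqref{eq:tree}.
\end{proof}

The cycle is not itself a polynomial, so Theorem~\ref{thm:cycle}(b) and Theorem~\ref{thm:low} cover different families of methods. By Theorem~\ref{thm:cycle}(c), the cycle comes arbitrarily close to the value $e^{q_*(\lambda_0)}$.

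\subsection{Exhaustive search needs no source.}

\begin{theorem}\label{thm:search}
Consider the model of Sec.~\ref{sec:model}, under Eq.~\eqref{eq:A}, and suppose that $\kappa N/\log N\to\infty$. Let $\hat\pi$ maximize $Z_{\pi'}=\|\sum_iz_{i\pi'(i)}\|$ over all maps $\pi':[N]\to[N]$, and put $\hat M=\sum_iz_{i\hat\pi(i)}$. W.h.p., $\hat\pi$ agrees with $\pi$ on $(1-o(1))N$ probes, and $s(\hat M)=\Omega\big(\sqrt{\min(\kappa N,k)}\big)$.
\end{theorem}

Since $n\le N\delta$, we have $\kappa N\ge\lambda N^\eta$. The hypothesis therefore holds for every fixed $\lambda>0$.

\begin{proof}
Condition on $(r,\pi,y)$. W.h.p., $\|r\|^2=(1+o(1))k$ and each identity has at most $b$ probes. For a map $\pi'$, put $v_i=y_{\pi(i)}\circ y_{\pi'(i)}$. Then $Z_{\pi'}=\|\sum_i\xi_i\circ v_i\|$ is convex and $\sqrt N$-Lipschitz in $\xi$, and
\[
\E Z_{\pi'}^2=N(D-\|r\|^2)+Y_{\pi'},\qquad Y_{\pi'}=\sum_{i,i'}\sum_ar_a^2v_{ia}v_{i'a}\le Y_\pi=N^2\|r\|^2 .
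\]
By Talagrand's inequality and a union bound over the $N^N$ maps, w.h.p.\ every $Z_{\pi'}$ is within $O(N\sqrt{\log N})$ of $(\E Z_{\pi'}^2)^{1/2}$. As $Z_{\hat\pi}\ge Z_\pi$,
\[
\frac{Y_\pi-Y_{\hat\pi}}{N^2k}=O\Big(\frac{N\sqrt{\log N}\sqrt{ND+N^2k}}{N^2k}\Big)=O\Big(\sqrt{\frac{\log N}{\kappa N}}+\sqrt{\frac{\log N}{k}}\Big)=o(1).
\]
By Hoeffding's inequality and a union bound over quadruples of gallery indices, w.h.p.\ $\sum_ar_a^2v_{ia}v_{i'a}=O(\sqrt{\kappa\log N})=o(k)$ whenever the four indices do not cancel. They cancel only if both $i$ and $i'$ are correctly matched, or if $\{\pi(i),\pi'(i)\}=\{\pi(i'),\pi'(i')\}$. The latter occurs for at most $2bN$ couples. If $\hat\pi$ is correct on a fraction $\theta$ of the probes, we obtain $Y_{\hat\pi}\le(\theta^2+o(1))N^2k$. Hence $\theta\to1$.

Finally, by Hoeffding's inequality given $(r,\pi)$, w.h.p.\ every $\ip r{z_{ij}}$ is within $O(\sqrt{k\log N})=o(k)$ of $\|r\|^2$ for true pairs and of $0$ for false pairs. So $\ip{\hat M}r=(1+o(1))Nk$, while $\|\hat M\|^2=O(ND+N^2k)$.
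\end{proof}

\section{Interpretation of the threshold and resulting good practices.}\label{sec:practice}

\subsection{Pseudo-label quality: $n$.}
The source matters only through $n$, which for lists of candidates is $N\times\text{precision}\times\text{recall}$ up to $O(1)$. A list of order $\sqrt N$ candidates per probe can suffice for exact identification. A filter that raises precision helps only if recall drops by a smaller factor. This is consistent with an experiment of \cite{source}, where the filter that left the fewest errors did not give the best accuracy.

\subsection{Feature complexity: $1/\kappa$.}
In terms of noise rates, Eq.~\eqref{eq:informal} places the threshold at $\rho_{-1}\approx e\,\kappa(1-\rho_{+1})^2$. The size $N$ has disappeared. At fixed noise rates, enlarging one unlabeled pool adds true pairs linearly and false pairs quadratically, so signal and noise grow at the same rate.

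\subsection{The role of the source.}
With an uninformative source, $w_{ij}=1/N$ and $\lambda=\kappa\to0$, so Theorem~\ref{thm:low} limits polynomial verifiers to a gain of $1+o(1)$. Theorem~\ref{thm:search} shows that the same images determine almost all identities once $\kappa N\gg\log N$. The source makes this information accessible to an efficient method. It must stay in the cycle after the first pseudo-labels, by Theorem~\ref{thm:cycle}(c). It is no longer needed at the end, since the final test in Theorem~\ref{thm:cycle}(a) uses only the learned score.

\subsection{The resulting good practices.}
Tab.~\ref{tab:practice} lists the design choices that reach the threshold in our model.

\begin{table}[h]
\centering
\caption{From the analysis to the design of a cycle.}\label{tab:practice}
\begin{tabular}{@{}ll@{}}
\toprule
Theory & Good practice\\
\midrule
The threshold depends on $n$ & Tune the first pseudo-labels for precision $\times$ recall\\
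A source-free round resets $q$ & Multiply the new pseudo-labels by those of the source\\
Eqs.~\eqref{eq:cs} and~\eqref{eq:cap} & Use bounded exponential weights\\
$e^{q-1}\ge q$ & Increase the trust in the target model slowly\\
Lemmas~\ref{lem:relabel} and~\ref{lem:train} & Relabel with models fitted to other images and features\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

In a model with many weak binary features and a calibrated source whose errors are independent of them, a cross-fitted Pseudo-Labeling cycle has a sharp threshold at $\lambda=1/e$. Above it, the cycle turns pseudo-labels that are almost all wrong into exact labels. Below it, the cycle stalls and low-degree verifiers do no better, although exhaustive search succeeds. The results are asymptotic and we report no experiments. The source acts through its pseudo-labels, and not through a weighted source loss as in \cite{source}. It remains open to treat correlated or learned features, source errors that depend on these features, and hardness for all efficient algorithms.

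\end{document}
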